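\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,mdframed}
\usepackage[ruled]{algorithm2e}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\p{\widetilde}

\title{Optimistic Online Caching:\\ The Regret Bound by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{%
\begin{abstract}
Mhaisen, Iosifidis and Leith bound the regret of an optimistic caching policy by $\sqrt2 D_{\mathcal X}$ times the root of the total squared prediction error, where $D_{\mathcal X}$ is the diameter of the decision set. We prove this bound, for the same policy and with the same constant, by one induction whose step expands a quadratic and applies the Cauchy--Schwarz inequality. No regret decomposition, stability lemma or summation lemma is needed. The original theorem also evaluates the constant as $2\sqrt{1+JC}$ for $J$ caches of size $C$. We show by a counterexample that this value is incorrect for the policy as specified. The same induction then proves the stated inequality, for arbitrary predictions and with the smaller constant $2\sqrt{JC}$, for a variant in which each cache updates its own storage and requests are routed greedily.
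\end{abstract}}

\maketitle

\section{Introduction}

\subsection{Motivation and Background}

A caching network has to choose its contents before it sees the requests. Online learning provides policies that compete with the best static configuration on every request sequence \cite{paschos}, and \emph{optimistic} policies do better when they are given good predictions. Mhaisen, Iosifidis and Leith \cite{mil} obtain such predictions from a recommender system and feed them to Follow-the-Regularized-Leader (FTRL) with proximal regularizers. With $c_t$ the utility gradient in slot $t$ and $\p c_t$ its prediction, their main result \cite[Th.~1]{mil} rests on the regret bound
\begin{equation}\label{eq:general}
R_T\le \sqrt2\,D_{\mathcal X}\sqrt{\textstyle\sum_{t=1}^T\|c_t-\p c_t\|^2}.
\end{equation}
It is stated, after substituting $D_{\mathcal X}^2=2(1+JC)$, as
\begin{equation}\label{eq:stated}
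R_T\le 2\sqrt{1+JC}\sqrt{\textstyle\sum_{t=1}^T\|c_t-\p c_t\|^2}.
\end{equation}

The proof of \eqref{eq:general} in \cite{mil} has three stages. An optimistic form of the strong FTRL lemma \cite[Lem.~5]{mcmahan} decomposes the regret into terms that compare consecutive decisions. A stability lemma \cite[Lem.~7]{mcmahan} bounds each term in a time-varying dual norm. A summation lemma \cite[Lem.~3.5]{auer} turns the resulting series into a square root.

The other analyses known to us have the same structure. Rakhlin and Sridharan \cite{rs}, for a fixed regularizer, and Mohri and Yang \cite{mohri}, for adaptive ones, compare the decisions with an auxiliary sequence computed without predictions. This route loses a factor $\sqrt2$ in \eqref{eq:general}, and is also the one taken for batched caching in \cite{faticanti}. The closest work, and the most economical derivation we know with the constant of \eqref{eq:general}, is that of Joulani, Gy\"orgy and Szepesv\'ari \cite[Th.~6]{joulani}; see also the textbook treatment in \cite[Ch.~7]{orabona}. They absorb the prediction into the regularizer, bound the regret of the one-step-ahead decisions, and apply the Fenchel--Young inequality. The summation lemma is then still required to reach \eqref{eq:general}. This raises the question: \emph{can the bound be read directly from the update rule?}

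\subsection{Methodology and Contributions}

It can. The regret against a point $x$, minus the accumulated regularizer, is a quadratic in $x$, and the policy maximizes this quadratic plus the predicted utility. We show by induction that the quadratic never exceeds a fixed multiple of the root of the accumulated error.

Two earlier ideas lie behind this argument. Applying the induction hypothesis at the point just played is the be-the-leader device \cite{kv}, which \cite{rs,mohri} also use. Keeping the square root inside a one-step invariant is in the spirit of the Burkholder method \cite[Sec.~7.2]{frs}, where a special function is used to design other algorithms. Our observation is that, for the policy of \cite{mil}, its own objective provides the invariant, and Cauchy--Schwarz in the plane closes the induction.

The contributions are the following:

$\bullet$ A self-contained proof of \eqref{eq:general} in a few lines, for the unmodified policy, any compact convex set, concave utilities and arbitrary predictions (Theorem~\ref{th:main}).

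$\bullet$ A counterexample showing that the passage from \eqref{eq:general} to \eqref{eq:stated} cannot be justified for that policy. Its constant must grow with the number of user locations (Proposition~\ref{prop:lower}).

$\bullet$ A proof of \eqref{eq:stated}, by the same induction and again for arbitrary predictions, for a per-cache variant of the policy (Theorem~\ref{th:local}).

\textbf{Paper Organization}. Sec.~\ref{sec:model} recalls the model. Sec.~\ref{sec:obc} contains the entire simplified proof. Sec.~\ref{sec:constant} concerns only the correction of the constant, and Sec.~\ref{sec:conclusions} concludes.

\section{System Model and Problem Statement}\label{sec:model}

\subsection{Model Preliminaries}

\textbf{Notation}. We follow \cite{mil}. The norm $\|\cdot\|$ is Euclidean, $a_{1:t}=\sum_{s=1}^t a_s$ with $a_{1:0}=0$, and $[a]_+=\max\{a,0\}$. The slot index becomes a superscript when a vector is indexed by components.

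\textbf{Network and Requests}. There are $N$ files, $I$ user locations and $J$ caches, indexed by $n$, $i$ and $j$. Cache $j$ has capacity $C_j\in(0,C]$, and $\ell_{ij}\in\{0,1\}$ indicates whether it can serve location $i$. Each slot brings one request: $q^t_{ni}=1$ for one arbitrary pair $(n,i)$, and $q^t_{ni}=0$ for the others.

\textbf{Caching and Routing}. Cache $j$ holds a fraction $y_{nj}$ of file $n$, and the vector $y_j=(y_{nj})_n$ lies in
\[
\mathcal Y_j=\big\{u\in[0,1]^N:\ \textstyle\sum_n u_n\le C_j\big\}.
\]
It supplies a fraction $z_{nij}$ of a request $(n,i)$. The decision set $\mathcal X$ consists of all $x=(y,z)$ such that, for all $n,i,j$,
\[
y_j\in\mathcal Y_j,\qquad 0\le z_{nij}\le \ell_{ij}y_{nj},\qquad \textstyle\sum_{k} z_{nik}\le1 .
\]

\subsection{Problem Statement}

\textbf{Utility and Predictions}. Given weights $w^t_{nij}\ge0$, the utility in slot $t$ is
\begin{equation}\label{eq:utility}
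f_t(x)=c_t^\top x=\sum_{n,i,j}w^t_{nij}\,q^t_{ni}\,z_{nij}.
\end{equation}
Before choosing $x_t$, the policy receives a prediction $\p c_t$ of $c_t$, which may be any vector.

\textbf{Benchmark}. The regret is
\[
R_T=\max_{x\in\mathcal X}\sum_{t=1}^T\big(f_t(x)-f_t(x_t)\big).
\]
Our upper bounds hold for every $T$ and every sequence of utilities and predictions.

\section{Optimistic Bipartite Caching}\label{sec:obc}

The policy of \cite{mil} uses the errors $h_t=\|c_t-\p c_t\|^2$ and the regularizers
\begin{equation}\label{eq:reg}
r_t(x)=\frac{\sigma_t}{2}\|x-x_t\|^2,\quad
\sigma_t=\sigma\big(\sqrt{h_{1:t}}-\sqrt{h_{1:t-1}}\big),
\end{equation}
so that $\sigma_{1:t}=\sigma\sqrt{h_{1:t}}$. With ties broken arbitrarily, it plays\footnote{In \cite{mil}, $x_1$ is arbitrary and is chosen before any prediction is read. This is \eqref{eq:update} with $\p c_1=0$. We also allow a nonzero $\p c_1$, which $x_1$ must then use.}
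\begin{equation}\label{eq:update}
x_t\in\argmax_{x\in\mathcal X}\big\{(c_{1:t-1}+\p c_t)^\top x-r_{1:t-1}(x)\big\}.
\end{equation}

\begin{algorithm}[t]
\nl \textbf{Input}: $\mathcal X$; $\sigma=\sqrt2/D_{\mathcal X}$.\\
\nl \For{$t=1,2,\ldots$}{
\nl Read $\p c_t$ and choose $x_t$ by \eqref{eq:update}\\
\nl Earn $f_t(x_t)$ and read $c_t=\nabla f_t(x_t)$\\
\nl Form $r_t$ by \eqref{eq:reg}
}
\caption{Optimistic Bipartite Caching \cite{mil}}\label{alg:obc}
\end{algorithm}

\begin{mdframed}
\begin{theorem}\label{th:main}
Let $\mathcal X$ be any compact convex set of diameter at most $D_{\mathcal X}$, and let each $f_t$ be concave, with $c_t=\nabla f_t(x_t)$. Then Algorithm~\ref{alg:obc} satisfies
\[
R_T\le\sqrt2\,D_{\mathcal X}\sqrt{\sum_{t=1}^T\|c_t-\p c_t\|^2}.
\]
\end{theorem}
\end{mdframed}

\begin{proof}
Let $\Phi_t(x)=\sum_{s=1}^t\big(c_s^\top(x-x_s)-r_s(x)\big)$. We claim that
\begin{equation}\label{eq:invariant}
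\sigma\Phi_t(x)\le\sqrt{h_{1:t}}\qquad\text{for all }x\in\mathcal X.
\end{equation}
Both sides are zero for $t=0$. For $t\ge1$, fix $x\in\mathcal X$ and put $v=x-x_t$ and $d=\sigma\|v\|$. Expanding the quadratic $\Phi_t$ at $x_t$, where $r_t$ and its gradient vanish, gives
\[
\Phi_t(x)=\Phi_{t-1}(x_t)+\big(\nabla\Phi_{t-1}(x_t)+c_t\big)^{\!\top} v-\frac{\sigma_{1:t}}{2}\|v\|^2 .
\]
By \eqref{eq:update}, $x_t$ maximizes $u\mapsto\Phi_{t-1}(u)+\p c_t^\top u$ on the convex set $\mathcal X$, so $(\nabla\Phi_{t-1}(x_t)+\p c_t)^\top v\le0$. The middle term is therefore at most $(c_t-\p c_t)^\top v\le\sqrt{h_t}\,\|v\|$, and
\begin{align*}
\sigma\Phi_t(x)
&\stackrel{(a)}{\le}\sqrt{h_{1:t-1}}+d\sqrt{h_t}-\frac{d^2}{2}\sqrt{h_{1:t}}\\
&\stackrel{(b)}{\le}\Big(\sqrt{1+d^2}-\frac{d^2}{2}\Big)\sqrt{h_{1:t}}\ \le\ \sqrt{h_{1:t}}.
\end{align*}
Here $(a)$ uses the induction hypothesis at $x_t$, and $(b)$ is Cauchy--Schwarz for $(1,d)$ and $(\sqrt{h_{1:t-1}},\sqrt{h_t})$. This proves \eqref{eq:invariant}. By concavity, the regret against any $x\in\mathcal X$ is at most
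\[
\Phi_T(x)+r_{1:T}(x)\le\Big(\frac1\sigma+\frac{\sigma D_{\mathcal X}^2}{2}\Big)\sqrt{h_{1:T}},
\]
which equals $\sqrt2D_{\mathcal X}\sqrt{h_{1:T}}$.
\end{proof}

\textbf{Discussion}. The induction step involves a single decision and its optimality condition. It never compares $x_t$ with $x_{t+1}$ or with an auxiliary leader, so there is no decomposition to derive and no stability to establish. The series $\sum_t h_t/\sigma_{1:t}$, through which the earlier proofs pass, is never formed.

Two boundary cases disappear as a result. We do not divide by $\sigma_{1:t}$, so an initial run of perfect predictions, during which the objective is linear, needs no separate treatment. Also, $\p c_{T+1}$ does not occur, so the assumption in \cite{mil} that the last request is announced is not needed.

To apply the theorem to the network of Sec.~\ref{sec:model}, note that feasible points have coordinates in $[0,1]$, with $\|y\|_1\le JC$ and $\|z\|_1\le I\|y\|_1$. Hence
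\[
\|x-x'\|^2\le\|x\|_1+\|x'\|_1\le2JC(1+I).
\]
Taking this value for $D_{\mathcal X}^2$ gives
\begin{equation}\label{eq:network}
R_T\le2\sqrt{JC(1+I)}\,\sqrt{h_{1:T}}.
\end{equation}
In the same way, $\mathcal Y_j$ has squared diameter at most $2C_j$. For a single cache modeled without routing variables, as in \cite[Sec.~5]{mil}, the constant is therefore $2\sqrt C$.

\section{Caching with Many User Locations}\label{sec:constant}

\subsection{The Effect of the Routing Variables}

Unlike \eqref{eq:network}, the stated bound \eqref{eq:stated} does not involve $I$. The value $D_{\mathcal X}^2=2(1+JC)$ is obtained in \cite{mil} by zeroing the routing coordinates that the current request does not use. This preserves the utility $f_t$, but not the distance that appears in $r_t$. The next example shows that no other argument can fill the gap.

\begin{mdframed}
\begin{proposition}\label{prop:lower}
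Let $J=C=1$, $N\ge2$ and $I=16T$, with unit weights and every location connected. There are requests, predictions and an initial point such that $h_{1:T}=2T$ and Algorithm~\ref{alg:obc} has $R_T\ge T/2$ for every $\sigma\ge1/\sqrt{I+1}$.
\end{proposition}
\end{mdframed}

\begin{proof}
We drop the index $j$ and fix two files $A$ and $B$. For $p\in[0,1]$, let $x(p)\in\mathcal X$ have the $I+3$ coordinates
\[
y_A=z_{A1}=p,\qquad y_B=z_{B1}=\dots=z_{BI}=1-p,
\]
and zeros elsewhere. In every slot, location $1$ requests $A$ and is predicted to request $B$, so $h_t=2$. Start from $x_1=x(0)$, which satisfies \eqref{eq:update}. We show that $x_t=x(p_t)$ with $p_t\le2\sqrt{(t-1)/I}$.

Assume this up to slot $t$. Since $2\sqrt{s-1}\,(\sqrt s-\sqrt{s-1})\le1$,
\[
\bar p:=\sum_{s=1}^t\frac{\sigma_s\,p_s}{\sigma_{1:t}}
=\sum_{s=1}^t\frac{\sqrt s-\sqrt{s-1}}{\sqrt t}\,p_s\le\sqrt{t/I}.
\]
Completing the square in \eqref{eq:update}, we see that $x_{t+1}$ is the unique maximizer over $\mathcal X$ of
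\[
G(x)=t\,z_{A1}+z_{B1}-\frac{\sigma_{1:t}}{2}\|x-x(\bar p)\|^2 .
\]
A feasible $x$ with $z_{A1}=p$ has $y_A\ge p$ and $z_{Bi}\le y_B\le1-p$ for all $i$. If $p<\bar p$, then $G(x)\le1+(t-1)p\le G(x(\bar p))$. If $p\ge\bar p$, then $x$ differs from $x(\bar p)$ by at least $p-\bar p$ in each of the $I+3$ coordinates above, so
\[
G(x)\le 1+(t-1)p-\frac{\sigma_{1:t}}{2}(I+3)(p-\bar p)^2=G(x(p)).
\]
Thus $x_{t+1}=x(p_{t+1})$, where $p_{t+1}$ maximizes this quadratic on $[\bar p,1]$. As $\sigma(I+3)\ge\sqrt I$,
\[
p_{t+1}\le\bar p+\frac{t-1}{\sigma\sqrt{2t}\,(I+3)}\le2\sqrt{t/I},
\]
which completes the induction. With $I=16T$, the cache holds at most half of $A$ in every slot $t\le T$. The policy earns at most $T/2$, whereas $x(1)$ earns $T$.
\end{proof}

\textbf{Discussion}. On this instance \eqref{eq:stated} reads $R_T\le4\sqrt T$, which fails for $T>64$. The range of $\sigma$ includes the tuning $\sqrt2/D_{\mathcal X}$ both for the diameter claimed in \cite{mil} and for the true one. Serving each request with the best routing for $y_t$ does not help, because the file is missing from the cache. Finally, $T/2=\sqrt{I\,h_{1:T}/128}$, so the growth of \eqref{eq:network} as $\sqrt I$ is of the right order.

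\subsection{Recovering the Stated Bound}

To obtain \eqref{eq:stated}, the policy has to change. We remove the routing variables from the update and price the caches by the dual variables of the routing problem, as Paschos et al.\ do without predictions \cite[Sec.~V]{paschos}. Each cache has its own regularizer, in analogy with the per-coordinate schemes of \cite{streeter,mohri,faticanti}.

\textbf{Routing}. Let $(n,i)$ be the request in slot $t$, and write $w_j=w^t_{nij}$. Visit the caches in decreasing order of $w_j$, taking from each as much of its $\ell_{ij}y^t_{nj}$ as is still needed to complete the file.\footnote{If the weights are fixed or known in advance, this can be done for all pairs $(n,i)$ beforehand, so that all of $x_t$ precedes the request. Otherwise the routing is chosen once the request and its weights are seen. Routing after the request is also the convention in \cite{paschos} and in the proof of \cite[Th.~1]{mil}.} Let $\alpha$ be the largest $w_j$ among the caches with $z^t_{nij}<\ell_{ij}y^t_{nj}$, or $0$ if there are none. With $0/0=0$, set
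\begin{equation}\label{eq:lambda}
\lambda^t_j=\ell_{ij}[w_j-\alpha]_+/w_j\in[0,1].
\end{equation}

\textbf{Caching}. Cache $j$ uses the vectors $g^t_j,\p g^{\,t}_j\in\mathbb R^N$ with entries
\[
g^t_{nj}=\max_i c^t_{nij},\qquad \p g^{\,t}_{nj}=\max_i\p c^{\,t}_{nij}.
\]
It builds regularizers $r^j_t$ by \eqref{eq:reg}, with centers $y^t_j$, errors $h^j_t=\|g^t_j-\p g^{\,t}_j\|^2$ and $\sigma=1/\sqrt{C_j}$, and it stores
\begin{equation}\label{eq:local}
y^t_j\in\argmax_{u\in\mathcal Y_j}\Big\{\Big(\sum_{s<t}\lambda^s_jg^s_j+\p g^{\,t}_j\Big)^{\!\top}u-r^j_{1:t-1}(u)\Big\}.
\end{equation}

\begin{algorithm}[t]
\nl \textbf{Input}: $\{\ell_{ij}\}$; $\{C_j\}$.\\
\nl \For{$t=1,2,\ldots$}{
\nl Read $\p c_t$ and choose each $y^t_j$ by \eqref{eq:local}\\
\nl Serve the request greedily\\
\nl Form each $\lambda^t_j$ by \eqref{eq:lambda} and each $r^j_t$ by \eqref{eq:reg}
}
\caption{Optimistic Per-Cache Updates}\label{alg:local}
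\end{algorithm}

\begin{mdframed}
\begin{theorem}\label{th:local}
For the utilities \eqref{eq:utility} and arbitrary predictions, Algorithm~\ref{alg:local} satisfies
\[
R_T\le2\sqrt{JC}\sqrt{\sum_{t=1}^T\|c_t-\p c_t\|^2},
\]
and in particular \eqref{eq:stated}.
\end{theorem}
\end{mdframed}

The factors $\lambda^t_j$ are not predicted. The invariant \eqref{eq:invariant} shows that this costs nothing.

\begin{lemma}\label{lem:scaled}
In the setting of Theorem~\ref{th:main}, replace $c_{1:t-1}$ in \eqref{eq:update} by $\sum_{s<t}\lambda_sc_s$, for any $\lambda_s\in[0,1]$, and keep $h_t=\|c_t-\p c_t\|^2$. Then, for all $x\in\mathcal X$,
\[
\sum_{t=1}^T\lambda_tc_t^\top(x-x_t)\le\sqrt2D_{\mathcal X}\sqrt{h_{1:T}}.
\]
\end{lemma}

\begin{proof}
Define $\Phi_t$ with $\lambda_sc_s$ in place of $c_s$. With all else fixed, $\Phi_t(x)$ is affine in $\lambda_t$, so it suffices to check the induction step of \eqref{eq:invariant} for $\lambda_t\in\{0,1\}$. For $\lambda_t=1$ the step is unchanged. For $\lambda_t=0$ we have $\Phi_t=\Phi_{t-1}-r_t\le\Phi_{t-1}$. The sum in the lemma equals $\Phi_T(x)+r_{1:T}(x)$, which is bounded as before.
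\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Fix a slot $t$ with request $(n,i)$. For every $x\in\mathcal X$,
\begin{align*}
f_t(x)&=\alpha\sum_jz_{nij}+\sum_j(w_j-\alpha)z_{nij}\\
&\le\alpha+\sum_j[w_j-\alpha]_+\ell_{ij}y_{nj}
=\alpha+\sum_j\lambda^t_j\,(g^t_j)^{\!\top}y_j,
\end{align*}
since $g^t_j$ equals $w_j$ at file $n$ and is zero elsewhere. Equality holds at $x_t$: greedy routing exhausts the caches with $w_j>\alpha$, takes nothing from those with $w_j<\alpha$, and completes the file if $\alpha>0$. We subtract, sum over $t$, and apply Lemma~\ref{lem:scaled} to each $\mathcal Y_j$ with the diameter bound $\sqrt{2C_j}$:
\begin{align*}
\sum_{t=1}^T\big(f_t(x)-f_t(x_t)\big)
&\le\sum_j\sum_{t=1}^T\lambda^t_j\,(g^t_j)^{\!\top}(y_j-y^t_j)\\
&\le\sum_j2\sqrt{C_j\,h^j_{1:T}}\\
&\le2\sqrt{JC}\sqrt{\textstyle\sum_jh^j_{1:T}},
\end{align*}
where the last step is Cauchy--Schwarz. Finally, applying $(\max_ia_i-\max_ib_i)^2\le\sum_i(a_i-b_i)^2$ to every file and cache gives $\sum_jh^j_t\le\|c_t-\p c_t\|^2$.
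\end{proof}

\textbf{Discussion}. The bound depends on neither $N$ nor $I$, it vanishes under perfect predictions, and it allows weights that vary with time and are mispredicted. These are the properties sought in \cite{mil}. For one cache that reaches every location we have $\alpha=0$, and Algorithm~\ref{alg:local} is Algorithm~\ref{alg:obc} run on the caching variables alone.

\section{Conclusions}\label{sec:conclusions}

The regret bound of optimistic proximal FTRL follows from the single invariant \eqref{eq:invariant}, with no loss in the constant. In a bipartite network, the policy of \cite{mil} obeys this bound with the true diameter of its decision set, which grows with the number of locations. The constant $2\sqrt{1+JC}$ does not hold for that policy in general, but the same invariant delivers it once the update is applied to each cache's storage.

\end{document}
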